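# The Step Size Limit of Fast Semi-Iterative Schemes for Convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Semi-Iterative (FSI) schemes speed up gradient descent with cycles of $K$ extrapolated steps. On quadratics they are stable for all step sizes below $2/L$. For general smooth strongly convex functions, Tómasson, Ochs and Weickert proved a convergence rate for an adaptively restarted variant and noted that none is available for fixed cycles. We determine how far such a guarantee extends to fixed cycles. For condition numbers $\kappa\ge600$ and unrestricted dimension, the step size limit of FSI is $\ln(2+K/\kappa)/(LK)$, up to absolute constants. We also find its order when the Hessian stays within a factor $1\pm\varepsilon$ of a fixed matrix. On this class, optimally tuned FSI asymptotically needs $\Theta(\sqrt\kappa+\varepsilon\kappa/\ln(2/\varepsilon))$ gradient evaluations per digit in the worst case.

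## 1 Introduction

Many fast solvers in image processing are designed for linear problems and then applied to nonlinear ones. The Fast Semi-Iterative (FSI) scheme [4] is an example. On a quadratic, a cycle of $K$ steps advances the slow components as far as about $K^2/3$ gradient steps, and the step size need not shrink as $K$ grows.

Much less is known for other convex functions. Tómasson, Ochs and Weickert [15] end a cycle as soon as the momentum points uphill. For this adaptive scheme, AFSI, they show monotone descent and a linear rate, and they list both as advantages over FSI. This raises the question of whether fixed cycles only lack an analysis or can really fail, and for which parameters.

In this paper, we answer this question up to absolute constants. (i) We prove a linear rate for FSI under a step size condition that depends on the cycle length. (ii) For condition numbers $\kappa\ge600$, we show that this condition is sharp, with counterexamples in at most $K$ variables. (iii) We deduce the best worst-case rate over all fixed cycle lengths and step sizes. FSI retains its $\sqrt\kappa$ complexity precisely when the relative variation of the Hessian is $O(\ln\kappa/\sqrt\kappa)$.

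**Paper Organisation.** Section 2 rewrites FSI as a leapfrog scheme, and Section 3 reviews related work. Section 4 states the results. We prove convergence in Section 5 and construct the counterexamples in Section 6. Section 7 concludes the paper.

## 2 Fast Semi-Iterative Schemes

Let $F:\mathbb R^N\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient and minimum $F^*$, and let $\kappa=L/\mu$. An FSI cycle with step size $\omega>0$ computes

$$x^{k+1}=x^k-\alpha_k\omega\nabla F(x^k)+(\alpha_k-1)(x^k-x^{k-1}),\qquad \alpha_k=\frac{4k+2}{2k+3},\tag{1}$$

for $k=0,\dots,K-1$, where $x^{-1}=x^0$. The next cycle starts from $x^K$. We write $x^{m,0}$ for the point reached after $m$ cycles.

With $t_k=k+\frac12$, equation (1) takes the leapfrog form

$$t_{k+1}x^{k+1}-2t_kx^k+t_{k-1}x^{k-1}=-2\omega t_k\nabla F(x^k).\tag{2}$$

For $F(x)=\lambda x^2/2$ and $\omega\lambda=1-\cos\theta$, its solution is $x^k=R_k(\theta)x^0$, where

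$$R_k(\theta)=\frac{\sin(t_k\theta)}{2t_k\sin(\theta/2)}=\frac1{2k+1}\sum_{|j|\le k}\cos(j\theta).\tag{3}$$

To measure the distance from a quadratic, fix $0<\varepsilon\le1$. Let $\mathcal F_\varepsilon$ consist of the functions above, in any dimension, that can be written as

$$F(x)=\tfrac12\|w\|^2+P(w),\qquad w=A^{1/2}x,\tag{4}$$

with a symmetric matrix $\mu I\preceq A\preceq LI$ and an $\varepsilon$-Lipschitz gradient $\nabla P$. For twice differentiable $F$, this means $(1-\varepsilon)A\preceq\nabla^2F\preceq(1+\varepsilon)A$. The choice $A=LI$ shows that $\mathcal F_1$ contains *all* $\mu$-strongly convex functions with an $L$-Lipschitz gradient.

Put $w_k=A^{1/2}x^k$, $r_k=\nabla P(w_k)$, $Z_k=t_kw_k$ and $D=2\omega A$. Then (2) becomes

$$Z_{k+1}-(2I-D)Z_k+Z_{k-1}=-t_kDr_k,\qquad Z_{-1}=-Z_0.\tag{5}$$

The energy of this forced oscillator is

$$H_k(Z)=\|D^{-1/2}(Z_k-Z_{k-1})\|^2+\langle Z_k,Z_{k-1}\rangle .$$

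Taking the inner product of (5) with $D^{-1}(Z_{k+1}-Z_{k-1})$ gives

$$H_{k+1}-H_k=-t_k^2\langle r_k,w_{k+1}-w_{k-1}\rangle-t_k\langle r_k,w_{k+1}+w_{k-1}\rangle .\tag{6}$$

This identity holds for arbitrary sequences $w_k,r_k$ that satisfy the recurrence.

Throughout, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## 3 Related Work

FSI is a heavy ball method with cyclic parameters. Standard analyses of such methods require a step size of order $(1-\beta)/L$, where $\beta$ is the inertial parameter [2, 12]. For FSI this suggests the sufficient condition $\omega L\lesssim1/K$, but it does not show that any such restriction is necessary. The rate proved for a cycle of AFSI in [15] is $1-\Theta(\kappa^{-2})$ per step.

For constant parameters, Lessard, Recht and Packard [9] found a limit cycle, and Goujaud, Taylor and Dieuleveut [3] ruled out acceleration. We follow [3] in prescribing an orbit and obtaining the function by interpolation [14]. Hernanz [6] showed that the best constant tuning has the rate $1-(8+o(1))/\kappa$, using spiral trajectories for the lower bound. The constant 8 in our Theorem 1 is the analogue of his. These results do not cover FSI, whose friction varies and whose momentum is erased after each cycle.

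For arbitrary predetermined parameters, Ma and Zhang [10] prove an error bound $\Omega(n^{-(1+\sqrt5)/2}/\ln n)$ after $n$ steps on smooth convex functions. This leaves room for partial acceleration and does not locate a stability limit. Their construction builds on [7] and passes motion along a chain of coordinates. Ours passes energy along a chain of frequencies.

Chebyshev-type methods on perturbed quadratics are studied in [1, 13]. The energies that we use are modified energies of the leapfrog method, a classical tool in geometric integration [5].

## 4 The Step Size Limit

The results can be motivated by a ball that rolls with friction of order $1/k$. Outside the quadratic case, each discrete step may add a fraction of order $\varepsilon\omega L$ to its energy. Late in a long cycle, this gain can exceed the friction.

However, only rapid oscillations gain energy at this rate, and these are damped strongly at the start of a cycle. A worst-case function therefore stores the energy in slow oscillations first. It then moves the energy to fast ones, amplifies it, and moves it back before the restart. The logarithm below reflects the losses that must be recovered.

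**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $F\in\mathcal F_\varepsilon$ and $\omega L\le1$.*

*(a) If $\omega L\le 8/(K+4)$ or $\varepsilon\omega LK\le c_0\ln(2/\varepsilon)$, then*

$$F(x^{m,0})-F^*\le2\big(1-c_0\min\{1,\omega\mu K^2\}\big)^m\big(F(x^{0,0})-F^*\big).$$

*(b) If $\varepsilon\omega LK\le c_0\ln(2/\varepsilon+K/\kappa)$, then $x^{m,0}$ converges linearly to the minimiser.*

For example, the step size $\omega=\min\{1,8/(K+4)\}/L$ is always safe and does not involve $\mu$. For $K\le\kappa$ it gives the rate $1-\Omega(1/\kappa)$ per step.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge600$, $\omega L\le3$ and*

$$\varepsilon\omega LK\ge C_0\ln(2/\varepsilon+K/\kappa).\tag{7}$$

*Then there are a function $F\in\mathcal F_\varepsilon$ of at most $K$ variables and a point $x^0$ such that $\nabla F(x^0)\ne0$ and $x^K=x^0$.*

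For $\omega L\ge3$, FSI already fails on $Lx^2/2$, since induction in (2) gives $(2k+1)|x^k|\ge3^k|x^0|$. Hence, for $\kappa\ge600$, the step size limit on $\mathcal F_\varepsilon$ has the order

$$\frac1L\min\Big\{1,\ \frac{\ln(2/\varepsilon+K/\kappa)}{\varepsilon K}\Big\}.$$

We define the worst-case rate per gradient evaluation by

$$q(K,\omega)=\sup_{F\in\mathcal F_\varepsilon,\ x^{0,0}}\ \limsup_{m\to\infty}\big(F(x^{m,0})-F^*\big)^{1/(mK)} .$$

**Corollary 1.** *For $\kappa\ge600$ and $0<\varepsilon\le1$,*

$$-\ln\inf_{K,\omega}q(K,\omega)\asymp\min\Big\{\frac1{\sqrt\kappa},\ \frac{\ln(2/\varepsilon)}{\varepsilon\kappa}\Big\}.$$

Thus any fixed relative variation of the Hessian reduces FSI to the complexity order of gradient descent as $\kappa\to\infty$.

## 5 Convergence Analysis

In this section, $F\in\mathcal F_\varepsilon$ and $\omega L\le1$.

### 5.1 An Energy Estimate

Let $V(x)=F(x)-F^*-\frac\omega4\|\nabla F(x)\|^2$. Since $\|\nabla F\|^2\le2L(F-F^*)$, we have $\frac12(F-F^*)\le V\le F-F^*$. Put

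$$\gamma=\min\Big\{\frac{\omega L}{4-2\omega L},\,2\varepsilon\omega L\Big\}\le\frac12,\qquad n_*=\min\{K,\lfloor1/\gamma\rfloor\}.$$

**Lemma 1.** *There is an absolute constant $c>0$ such that*

$$V(x^K)\le e^{4\gamma K}(1+\omega\mu n_*^2)^{-c}\,V(x^0).$$

*If $\gamma K\le2$, the factor $e^{4\gamma K}$ can be omitted.*

*Proof.* Move the minimiser to the origin. Write $g_k=\nabla F(x^k)$, $V_k=V(x^k)$, $v_k=x^k-x^{k-1}$, $p_k=v_k-\omega g_k$ and $\beta_k=\alpha_k-1$. Then

$$\beta_kp_k=v_{k+1}+\omega g_k,\qquad p_{k+1}=v_{k+1}-\omega g_{k+1}.\tag{8}$$

*One step.* Squaring both relations gives

$$V_{k+1}+\frac{\|p_{k+1}\|^2}{4\omega}=V_k+\frac{\beta_k^2\|p_k\|^2}{4\omega}+e_k,$$

where $e_k=F(x^{k+1})-F(x^k)-\frac12\langle g_k+g_{k+1},v_{k+1}\rangle$ is the error of the trapezoidal rule.

Let $d=g_{k+1}-g_k$ and $u=\beta_kp_k+p_{k+1}=2v_{k+1}-\omega d$. Note that $\|v_{k+1}\|\le\|u\|$. Smooth convex functions satisfy $F(x^k)\ge F(x^{k+1})-\langle g_{k+1},v_{k+1}\rangle+\|d\|^2/(2L)$ [11, Theorem 2.1.5]. Therefore

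$$e_k\le\tfrac14\langle d,u\rangle-\frac{2-\omega L}{4L}\|d\|^2\le\frac{L\|u\|^2}{16(2-\omega L)}.$$

The trapezoidal rule is exact for the quadratic part of (4), so we also have $e_k\le\frac{\varepsilon L}4\|v_{k+1}\|^2\le\frac{\varepsilon L}4\|u\|^2$. With $\|u\|^2\le2\beta_k^2\|p_k\|^2+2\|p_{k+1}\|^2$, we obtain

$$V_{k+1}+\frac{1-\gamma}{4\omega}\|p_{k+1}\|^2\le\mathcal E_k:=V_k+\frac{(1+\gamma)\beta_k^2}{4\omega}\|p_k\|^2.\tag{9}$$

In particular, $\mathcal E_{k+1}\le\frac{1+\gamma}{1-\gamma}\mathcal E_k\le e^{4\gamma}\mathcal E_k$. For $k\ge2$ we have $\frac{1-\beta_k^2}{1+\beta_k^2}=\frac2{t_k+1/t_k}\ge\frac2{k+1}$. Hence

$$\mathcal E_{k-1}-\mathcal E_k\ge\Big(\frac2{k+1}-\gamma\Big)\frac{\|p_k\|^2}{4\omega}\qquad\text{if }k\ge2\text{ and }\gamma(k+1)\le2.\tag{10}$$

*The first step.* We have $v_1=-\frac23\omega g_0$ and $p_1=-\frac53\omega g_0-\omega(g_1-g_0)$, so $\|p_1\|\ge\omega\|g_0\|=\|p_0\|$. Since $1-\gamma-(1+\gamma)(\frac19+\frac1{25})\ge\frac14$, inequality (9) yields

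$$\mathcal E_1\le V_0-\tfrac\omega{16}\|g_0\|^2\le(1-\omega\mu/8)V_0.\tag{11}$$

*A window of steps.* Let $n\ge1$ with $4n<n_*$, and put $\delta=\mathcal E_n-\mathcal E_{4n}$. By (10),

$$\sum_{n<k\le4n}\|p_k\|^2\le20n\omega\delta .$$

Choose $i\in(n,2n]$ and $j\in(3n,4n]$ with $\|p_i\|^2,\|p_j\|^2\le20\omega\delta$. From (8),

$$\omega\langle g_k,x^k\rangle+\omega\langle g_{k+1},x^{k+1}\rangle=\|v_{k+1}\|^2+\beta_k\langle p_k,x^k\rangle-\langle p_{k+1},x^{k+1}\rangle .$$

We sum this over $i\le k<j$. Within the window we have

$$0\le V_k\le\langle g_k,x^k\rangle,\quad \|x^k\|^2\le4\mathcal E_n/\mu,\quad 0\le1-\beta_k\le2/n,\quad \|v_{k+1}\|\le\|p_k\|+\|p_{k+1}\|.$$

Telescoping and the Cauchy–Schwarz inequality therefore give

$$n\,\mathcal E_{4n}\le\sum_{i\le k<j}\mathcal E_k\lesssim n\delta+\sqrt{\delta\mathcal E_n/(\omega\mu)} .$$

As $\mathcal E_n=\mathcal E_{4n}+\delta$, it follows that $\delta\gtrsim\min\{1,\omega\mu n^2\}\,\mathcal E_n$.

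*The whole cycle.* Apply (11) and then the window estimate for $n=1,4,16,\dots$, as long as $4n<n_*$. Since $\omega\mu\le1$, the product of the contraction factors is at most $(1+\omega\mu n_*^2)^{-c}$. Each remaining step up to $K-1$ costs at most a factor $e^{4\gamma}$. If $\gamma K\le2$, it costs nothing by (10). Finally, $V_K\le\mathcal E_{K-1}$ for $K\ge2$, and $V_1\le\mathcal E_1$. ∎

### 5.2 Almost Quadratic Functions

For small $\varepsilon$ we gain a logarithm by comparing the cycle with that of a quadratic model.

**Lemma 2.** *There are absolute constants $\varepsilon_0,c_1>0$ such that $\varepsilon\le\varepsilon_0$ and $\varepsilon\omega LK\le c_1\ln(2/\varepsilon)$ imply*

$$F(x^0)-F(x^K)\gtrsim\min\{1,\omega\mu K^2\}\,(F(x^0)-F^*).$$

*Proof.* Choose the origin such that $\nabla F(x^0)=Ax^0$. After adding a constant to $F$, we have $P(w_0)=0$ and $\nabla P(w_0)=0$. Write $D=2I-2\cos\Theta$, where the spectrum of $\Theta$ lies in $(0,\pi/2]$. Put $\psi(\theta)=\min\{1,K\theta\}$ and $\Delta=\|\psi(\Theta)w_0\|$.

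For $1\le k\le K$ and $0<\theta\le\pi/2$,

$$|1-R_k|+t_k|R_k-R_{k-1}|\lesssim\psi,\qquad 1-R_K^2\gtrsim\psi^2.\tag{12}$$

The first bound follows from the sum in (3) and from $t_k(R_k-R_{k-1})=\cos(k\theta)-R_{k-1}$. The second follows from the sum if $K\theta\le\pi/2$. Otherwise, the quotient in (3) gives $|R_K|\le3/4$.

Let $\bar w_k=R_k(\Theta)w_0$, with $\bar w_{-1}=w_0$. Put $y_k=w_k-\bar w_k$ and $S=\Delta+\max_{k\le K}\|y_k\|$. Then $\|w_k-w_0\|\lesssim S$. Hence $\|r_k\|\lesssim\varepsilon S$, and $P_k=P(w_k)$ satisfies $|P_k|\lesssim\varepsilon S^2$.

The sequence $Y_k=t_ky_k$ solves (5) with the same $r_k$ and with zero initial values. Since $D\preceq2I$, its energy $H_k=H_k(Y)$ satisfies

$$\|Y_k\|^2\le2H_k,\qquad\|D^{-1/2}(Y_k-Y_{k-1})\|^2\le2H_k.\tag{13}$$

By (12), (13) and $t_k(y_{k\pm1}-y_k)=Y_{k\pm1}-Y_k\mp y_{k\pm1}$, we have for $0\le k<K$

$$t_k^2\|w_{k\pm1}-w_k\|^2\lesssim S^2+\omega L(H_k+H_{k+1}).$$

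Moreover, $|P_{k\pm1}-P_k-\langle r_k,w_{k\pm1}-w_k\rangle|\le\frac\varepsilon2\|w_{k\pm1}-w_k\|^2$. Applying (6) to $y_k=w_k-\bar w_k$ now gives

$$H_{k+1}-H_k=-t_k^2(P_{k+1}-P_{k-1})+O\big(\varepsilon t_kS^2+\varepsilon\omega L(H_k+H_{k+1})\big).$$

Summation by parts yields $H_n\lesssim\varepsilon n^2S^2+\varepsilon\omega L\sum_{k\le n}H_k$. For small $\varepsilon_0$, the term with $k=n$ can be absorbed on the left. For small $c_1$, Grönwall's inequality then gives

$$H_n\lesssim\varepsilon e^{O(\varepsilon\omega LK)}n^2S^2\lesssim\sqrt\varepsilon\,n^2S^2 .$$

Thus $\|y_n\|\lesssim\varepsilon^{1/4}S$, and $S\le2\Delta$ if $\varepsilon_0$ is small.

Since $D\preceq\Theta^2$, summing the increments in (13) also gives $\|(K\Theta)^{-1}y_K\|\lesssim\varepsilon^{1/4}\Delta$. Consequently,

$$|\langle\bar w_K,y_K\rangle|\le\|\psi(\Theta)\bar w_K\|\,\|\psi(\Theta)^{-1}y_K\|\lesssim\varepsilon^{1/4}\Delta^2 .$$

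By (12), and for small $\varepsilon_0$, we conclude that

$$F(x^0)-F(x^K)=\tfrac12\big(\|w_0\|^2-\|\bar w_K\|^2\big)-\langle\bar w_K,y_K\rangle-\tfrac12\|y_K\|^2-P_K\gtrsim\Delta^2 .$$

Finally, $\Delta^2\ge\min\{1,\omega\mu K^2\}\|w_0\|^2$. As a function of $w$, $F$ is $\frac12$-strongly convex and has the gradient $w_0$ at $w_0$. Hence $\|w_0\|^2\ge F(x^0)-F^*$. ∎

*Proof of Theorem 1.* Let $s=\varepsilon\omega LK$, so that $\gamma K\le2s$. If $\omega L\le8/(K+4)$ or $s\le1$, then $\gamma K\le2$ and $n_*\ge K/4$, and Lemma 1 gives the rate in (a). Now suppose that $1<s\le2c_0\ln(2/\varepsilon)$. For small $c_0$ this forces $\varepsilon\le\varepsilon_0$, and Lemma 2 gives the same rate. This proves (a).

For (b), note that $\ln(2/\varepsilon+K/\kappa)\le\ln(2/\varepsilon)+\ln(2+K/\kappa)$. Hence only the case $1<s\le2c_0\ln(2+K/\kappa)$ remains. Here $n_*\ge K/(4s)$ and $K/\kappa\ge e^{s/(2c_0)}-2$. By Lemma 1, each cycle multiplies $V$ by at most

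$$e^{8s}\Big(\frac K{16s\kappa}\Big)^{-c},$$

which is less than 1 for small $c_0$. ∎

## 6 Counterexamples

### 6.1 Two Parabolas

We begin with an explicit example. It is not sharp, but it shows that the instability occurs for ordinary parameters. The recurrence belongs to the family of piecewise linear maps studied in [8].

Take integers $a>b\ge1$, and set $\theta_+=2\pi/(2a+1)$ and $\theta_-=2\pi/(2b+1)$. Let $F(x)=\lambda_\pm x^2/2$ for $\pm x\ge0$, where $\omega\lambda_\pm=1-\cos\theta_\pm$. For $x^0=1$, equation (2) shows that $z_k=(2k+1)x^k$ satisfies

$$z_k=\frac{\sin(t_k\theta_+)}{\sin(\theta_+/2)}\quad(-1\le k\le a),\qquad z_{a+j}=-2\cos(\theta_+/2)\frac{\sin(j\theta_-)}{\sin\theta_-}\quad(0\le j\le b+1).$$

Thus $(z_{a+b},z_{a+b+1})=\rho\,(z_{-1},z_0)$ with $\rho=\cos(\theta_+/2)/\cos(\theta_-/2)>1$. By homogeneity, $z_{k+a+b+1}=\rho z_k$ for all $k$.

Consider $K=425$, the cycle length tuned for the denoising problem in [15].

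- For $\omega L\ge3/2$ we may take $(a,b)=(2,1)$. Then $\lambda_-/\lambda_+<2.2$, and each cycle multiplies the iterate by $\big(\frac{1+\sqrt5}2\big)^{107}/851>10^{19}$.
- For $\omega L\ge0.7$ we may take $(a,b)=(5,2)$. Each cycle then multiplies the iterate by $\rho^{53}z_1/851>26$.

### 6.2 A Closed Orbit

We now prove Theorem 2. We use the smooth convex interpolation theorem [14], applied to $P+\frac\eta2\|\cdot\|^2$. It states that finitely many triples $(w_k,r_k,\phi_k)$ admit a function $P$ with an $\eta$-Lipschitz gradient, $P(w_k)=\phi_k$ and $\nabla P(w_k)=r_k$, if and only if

$$\big|\phi_l-\phi_k-\tfrac12\langle r_k+r_l,w_l-w_k\rangle\big|\le\frac\eta4\|w_l-w_k\|^2-\frac1{4\eta}\|r_l-r_k\|^2\quad\text{for all }k,l.\tag{14}$$

In a Hilbert space, we apply this on the span of the data and compose with the orthogonal projection.

Let $s=\varepsilon\omega LK$ and $M=M_0/\varepsilon$. We first choose the absolute constant $M_0$ large, and then $C_0$ large in terms of $M_0$. The hidden constants below depend on neither.

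**Step 1: Free waves.** Put

$$\vartheta_0=\max\{12M/K,\ 3\sqrt{\omega\mu}\},$$

and let $J$ be the largest integer with $2^J\vartheta_0\le\sqrt{\omega L}/4$. We have $J\ge1$, because $\kappa\ge600$ and $M/K=M_0\omega L/s$ with $s\ge C_0\ln2$. For $0\le j\le2J$, let $\vartheta_j=2^{\min\{j,2J-j\}}\vartheta_0$.

We work in the orthogonal sum of $2J$ copies of $L^2([1,2];\mathbb C)$, regarded as a real Hilbert space. These blocks are numbered $0,\dots,2J-1$, and their variable is $\sigma$. On block $j$, let $D$ multiply by $2-2\cos(\sigma\vartheta_j)\asymp\vartheta_j^2$. Since $\sigma\vartheta_j\le1$, the spectrum of $A=D/(2\omega)$ lies in $[3\mu,L/8]$.

With $T=t_K$, define the waves

$$\begin{aligned}E_0(t)&=\nu_0\sin(\sigma\vartheta_0t)&&\text{in block }0,\\ E_j(t)&=\nu_je^{\mathrm i\sigma\vartheta_jt}&&\text{in block }j,\quad 0<j<2J,\\ E_{2J}(t)&=\nu_{2J}\,\vartheta_0^{-1}\sin(\sigma\vartheta_0/2)\,e^{\mathrm i\sigma\vartheta_0(t-T)}&&\text{in block }0.\end{aligned}$$

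Each wave solves $E(t+1)-(2I-D)E(t)+E(t-1)=0$, so its energy is constant. This energy is $\nu_0^2\int\cos^2(\sigma\vartheta_0/2)\,d\sigma$ for $j=0$, and $\int|E_j|^2(1+\cos\sigma\vartheta_j)\,d\sigma$ otherwise. We choose $\nu_j\asymp1$ such that all energies equal 1. The time derivatives satisfy $\|E_j^{(p)}\|\lesssim\vartheta_j^p$ for $p\le2$. We will also use the elementary estimate $\|\sin(\sigma u)\|\asymp\min\{1,|u|\}$.

The orbit will be amplified by the factor $B=2\nu_0\vartheta_0T/\nu_{2J}\asymp\vartheta_0K$. We have

$$12M\le\vartheta_0K\le(6M_0+3\sqrt s)(2/\varepsilon+K/\kappa),\qqu\vartheta_J^2K/M\ge s/(64M_0).$$

Therefore (7) implies, for large $C_0$,

$$1\le\ln B\le\vartheta_J^2K/M.\tag{15}$$

**Step 2: The orbit.** Let $\tau=M/\vartheta_0\le K/12$. Divide $[0,T]$ into the consecutive intervals

$$[0,\tau],\quad I_0,\dots,I_{J-1},\quad G,\quad I_J,\dots,I_{2J-1},\quad[T-\tau,T],$$

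where $|I_j|=M/\vartheta_j$. The two groups of intervals $I_j$ have total lengths below $2\tau$ and $\tau$, so $|G|\ge K/2$.

Fix a smooth nondecreasing function that equals 0 on $[0,\frac13]$ and 1 on $[\frac23,1]$. Let $\chi$ denote its affine reparametrisation to the interval at hand. Put $b(t)=1$ before $G$, $b(t)=B^{\chi(t)}$ on $G$, and $b(t)=B$ after $G$. Define

$$Z(t)=b(t)\cdot\begin{cases}E_0(t),&t\le\tau,\\ \cos(\frac\pi2\chi(t))E_j(t)+\sin(\frac\pi2\chi(t))E_{j+1}(t),&t\in I_j,\\ E_J(t),&t\in G,\\ E_{2J}(t),&t\ge T-\tau.\end{cases}$$

Set $w(t)=Z(t)/t$ and

$$r(t)=-t^{-1}D^{-1}\big(Z(t+1)-(2I-D)Z(t)+Z(t-1)\big).$$

Then $w_k=w(t_k)$ and $r_k=r(t_k)$ satisfy (5). The choice of $B$ gives $w_K=w_0\neq0$. The force $r$ vanishes for $t\le\tau$ and for $t\ge T-\tau$.

We introduce two local scales. The *radius* is $\varrho(t)=b(t)/\max\{t,\tau\}$. The *frequency* $\Omega(t)$ equals $\vartheta_j$ on $I_j$, $\vartheta_J$ on $G$, and $\vartheta_0$ on the two end intervals. A subscript $k$ denotes evaluation at $t_k$. We have $\|w_k\|\gtrsim\varrho_k$ for all $k$, and $\|w_k\|\asymp\varrho_k$ if $t_k\ge\tau/2$. By (15) and the choice of the interval lengths, both scales change by at most a bounded factor within distance $2/\Omega(t)$ of $t$.

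Write $Z=\sum_ja_jE_j$. The envelopes $a_j$ are nonnegative, at most two are nonzero at any time, and $\sum_ja_j^2=b^2$. Their derivatives of order $p=1,2,3$ are $O(b(\Omega/M)^p)$. On $G$ they are even $O(b(\Omega^2/M)^p)$, by (15). The free recurrence gives

$$-tDr(t)=\sum_j\Big[\big(a_j(t+1)-2a_j(t)+a_j(t-1)\big)E_j(t+1)+\big(a_j(t)-a_j(t-1)\big)\big(E_j(t+1)-E_j(t-1)\big)\Big].$$

Only boundedly many waves contribute, and they all have $\vartheta_j\asymp\Omega(t)$. For $t\ge\tau/2$ we have $1/t\lesssim\Omega$, and we conclude that

$$\|w'\|\lesssim\Omega\varrho,\qquad\|w''\|\lesssim\Omega^2\varrho,\qquad\|r\|\lesssim\varrho/M,\qquad\|r'\|\lesssim\Omega\varrho/M.\tag{16}$$

On $G$ we obtain the stronger bound $\|r\|\lesssim\Omega\varrho/M$.

**Step 3: Function values.** We construct numbers $\phi_k$ with $\phi_K=\phi_0$ and

$$|\phi_k|\lesssim\varrho_k^2/M,\qquad|\phi_{k+1}-\phi_k-\langle r_k,w_{k+1}-w_k\rangle|\lesssim\Omega_k^2\varrho_k^2/M.\tag{17}$$

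Let $k_1$ and $k_2$ be the first and last index with $t_k\in G$. Require $\phi_{k_1}=0$, $\phi_K=\phi_0$, and

$$\phi_{k+1}-\phi_k=\tfrac12\langle r_k,w_{k+1}-w_{k-1}\rangle\qquad(0\le k<k_1\ \text{ or }\ k_2\le k<K).\tag{18}$$

Read backwards, these conditions determine $\phi_k$ for $k\le k_1$ and for $k\ge k_2$. For the indices in (18), the second bound in (17) follows from the bounds on $r$ and $w''$.

The first bound uses that the passage from one wave to the next almost conserves energy. Replacing $a_j(t_{k-1})$ by $a_j(t_k)$ changes $Z_{k-1}$ by $O(b\Omega/M)$, and hence changes $H_k(Z)$ by $O(b^2/M)$. Consecutive waves lie in different blocks, so

$$H_k(Z)=\sum_ja_j(t_k)^2+O(b^2/M)=b^2+O(b^2/M).$$

On each of the two groups of intervals $I_j$, the function $b$ is constant and $t$ varies by a bounded factor. Divide (6) by $t_k^2$ and sum over any consecutive indices in one group. Summation by parts bounds $\sum(H_{k+1}-H_k)/t_k^2$ by $O(\varrho^2/M)$. The terms $\langle r_k,w_{k+1}+w_{k-1}\rangle/t_k$ also add up to $O(\varrho^2/M)$, since $\sum1/t_k\lesssim1$.

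Thus $\phi$ changes by $O(\varrho^2/M)$ within each group. It takes one common value on the two end intervals. Moreover, $\varrho\asymp\vartheta_0/M$ before $G$, while $\varrho\asymp\vartheta_0$ after $G$. This proves the first bound in (17) for $k\le k_1$ and $k\ge k_2$.

For $k_1\le k\le k_2$, put

$$\phi_k=\phi_{k_2}\max\{0,\,1-\vartheta_J^2(k_2-k)\}.$$

By (15), $\vartheta_J^{-2}\le K/M$. Hence this ramp lies in the last third of $G$, where $\varrho\asymp\vartheta_0$. It follows that $|\phi_k|\lesssim\varrho_k^2/M$ and $|\phi_{k+1}-\phi_k|\lesssim\Omega_k^2\varrho_k^2/M$. Together with the stronger bound on $r$ in $G$, this completes (17).

**Step 4: Separation.** We claim that, for $\tau\le t_k\le T-\tau$ and $0\le l\le K$,

$$\|w_l-w_k\|\gtrsim\varrho_k\min\{1,\Omega_k|l-k|\}.\tag{19}$$

Let $l\ne k$, and choose $j$ with $a_j(t_k)\ge b(t_k)/\sqrt2$. In the block of this wave, $w_k$ is a positive multiple of $E_j(t_k)$ with norm $\asymp\varrho_k$. In the same block, $w_l$ is a nonnegative multiple of $E_{j'}(t_l)$, where $j'=j$ or $\{j,j'\}=\{0,2J\}$. It suffices to show that the angle between these two wave vectors is $\gtrsim\min\{1,\vartheta_j|l-k|\}$.

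*Case $j=j'>0$.* Multiply both vectors by the unimodular function that makes $E_j(t_l)$ real. The imaginary part of the other vector then has norm $\asymp\|\sin(\sigma\vartheta_j(k-l))\|$, as required.

*Case $j=j'=0$.* Put $u=\vartheta_0t_k\ge M$ and $v=\vartheta_0t_l$. For real $\xi$, let $f(\sigma)=\sin(\sigma u)-\xi\sin(\sigma v)$. Then

$$f(\sigma+h)+f(\sigma-h)-2\cos(hv)f(\sigma)=-4\sin\frac{h(u+v)}2\,\sin\frac{h(u-v)}2\,\sin(\sigma u).$$

Let $h$ range over $[h_0/2,h_0]$, where $h_0=\min\{\frac14,1/|u-v|\}$. The second sine has modulus $\gtrsim\min\{1,|u-v|\}$ throughout. The argument of the first sine covers an interval of length at least $\frac14$, so its modulus is $\gtrsim1$ for some $h$. Taking $L^2$ norms over $\sigma\in[\frac54,\frac74]$ gives $\|f\|\gtrsim\min\{1,|u-v|\}$ for every $\xi$.

*Case $\{j,j'\}=\{0,2J\}$.* The wave $E_0$ is real. The wave $E_{2J}$ has the phase $e^{-\mathrm i\sigma v}$ for some $v\ge0$. If $v\ge\frac12$, its imaginary part has norm $\gtrsim1$. If $v<\frac12$, then $j'=2J$, because $t_k\le T-\tau$. In that case $E_{2J}(t_l)$ has a positive real part, whereas the negative part of $E_0(t_k)$ has norm $\gtrsim1$. In both situations the angle is $\gtrsim1$. This proves (19).

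**Step 5: Interpolation.** We show that, for all $k$ and $l$,

$$\|r_l-r_k\|\lesssim\frac{\|w_l-w_k\|}M,\qquad\big|\phi_l-\phi_k-\tfrac12\langle r_k+r_l,w_l-w_k\rangle\big|\lesssim\frac{\|w_l-w_k\|^2}M.\tag{20}$$

If both times lie in the end intervals, the left-hand sides vanish. Otherwise we may assume $\tau\le t_k\le T-\tau$. Let $n=|l-k|$.

Suppose that $n\Omega_k\le1$. Summing (16) and (17) over the intermediate indices bounds the two left-hand sides by $O(n\Omega_k\varrho_k/M)$ and $O((n\Omega_k\varrho_k)^2/M)$. Then (19) gives (20).

Suppose that $n\Omega_k>1$. Then (19) gives $\|w_k\|\asymp\varrho_k\lesssim\|w_l-w_k\|$, and therefore also $\varrho_l\lesssim\|w_l\|\lesssim\|w_l-w_k\|$. Now (20) follows from $\|r\|\lesssim\varrho/M$ and $|\phi|\lesssim\varrho^2/M$.

For large $M_0$, (20) implies (14) with $\eta=\varepsilon/2$. Define $F$ by (4) with the resulting function $P$. Since the spectrum of $A$ lies in $[3\mu,L/8]$, the function $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. By (5), the points $x^k=A^{-1/2}w_k$ form an FSI cycle with $x^K=x^0$ and $\nabla F(x^0)=Ax^0\ne0$.

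By (2), all gradients along this cycle lie in the span of $x^0,\dots,x^{K-1}$. Restrict $F$ to this span and compress $A$ to it. This preserves the orbit and gives a member of $\mathcal F_\varepsilon$ in at most $K$ variables. ∎

### 6.3 The Optimal Rate

*Proof of Corollary 1.* Let $\ell=\ln(2/\varepsilon)$. Theorem 1(a) attains the claimed rate with $K=\lceil\sqrt\kappa\rceil$ and $\omega L=\min\{1,c_0\ell/(\varepsilon K)\}$.

Conversely, suppose that $q=q(K,\omega)<1$. Then $\omega L<3$, and (7) fails. Put $z=\omega\mu K^2$. We first show with one-dimensional quadratics that

$$-K\ln q\lesssim\ln(1+z).\tag{21}$$

Let $1-\cos\theta_\mu=\omega\mu$, so that $\theta_\mu^2\le3\omega\mu$. If $z\le\frac13$, then (3) gives $R_K(\theta_\mu)\ge1-\frac32z$. Otherwise, choose $\theta\in[\theta_\mu,\theta_\mu+\pi/K]$ with $|\sin(t_K\theta)|=1$. Then $\theta\le8\sqrt{\omega\mu}<1$, the corresponding curvature lies in $[\mu,32\mu]$, and $|R_K(\theta)|\ge1/(12\sqrt z)$. Both cases give (21).

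Since $\ln(1+z)\lesssim\sqrt z$, we obtain $-\ln q\lesssim\sqrt{\omega\mu}\lesssim1/\sqrt\kappa$.

Next, put $y=K/(\varepsilon\kappa)$. The failure of (7) gives $z\lesssim y(\ell+y)$, and hence $\ln(1+z)\lesssim y\ell$. Then (21) yields $-\ln q\lesssim\ell/(\varepsilon\kappa)$. ∎

## 7 Conclusions and Future Work

For $\kappa\ge600$ and unrestricted dimension, we have determined the step size limit and the optimal worst-case rate of FSI up to absolute constants. Fixed cycles do admit a linear rate, but long cycles require either small steps or an almost quadratic objective. At the usual step sizes, the descent test of AFSI guards against an instability that can occur even in one variable.

We have not determined the sharp constants, and the dimension of our matching counterexample may grow with the cycle length. The step size limit in a fixed dimension remains open, as does the limit for specific energies such as Charbonnier denoising.
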